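# Exact Interpretations in Linear Models with Unobserved Reinforcement

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A theory of learning may refer to events that no experimenter records. In the linear model of Estes and Suppes [6], reinforcement is such an event. It occurs on an all-or-none basis, its size is fixed by a single parameter $\theta$, and a larger reward can only make it more probable. Bush and Mosteller [3], by contrast, attach an operator of its own to each observed event. One would like to know what the first theory asserts about the records of an experiment, and when those records can distinguish it from the second.

Section 3 of [6] gives a partial answer. If each outcome produces the reinforcing events with suitable constant probabilities, the two theories yield the same recursion for the mean response probability. The authors add that the models become identical only when outcomes and reinforcing events correspond one to one. Their axioms, however, do not require constant probabilities. Their existence theorem lets reinforcement depend on all earlier responses and reinforcements, and their example of a recall span makes an unobserved reinforcement depend on earlier outcomes. We shall ask how far, with this freedom, agreement of recursions can be improved to *identity of the entire distribution of observations*.

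The answer depends on whether response probabilities approach 0 and 1. Consider any two-response rule, linear or not, whose probabilities stay in $[\delta,1-\delta]$ and never lose more than a fraction $\eta$ of their value in one trial. We show in Section 3 that it is observationally identical with a linear model whenever

$$\eta\le\theta-\frac{(1-\delta)^2}{4\delta^2}\,\theta^2 .$$

As $\theta\to0$, the coefficient of $\theta^2$ cannot be improved. A similar result, with a cruder coefficient, holds for any number of responses. Section 4 shows that the correspondence of [6] can itself be made exact, with the same $\theta$, provided that each observed event can reinforce either response and $\theta$ is small.

The opposite holds for complete learning. Suppose that two outcomes drive the response probability toward 1 and toward 0 by linear operators, with rates in $(0,1)$ that do not depend on the response. We prove in Section 5 that a linear model with $\theta<1$ can reproduce this rule only if both rates equal $\theta$ and reinforcement is determined by the observations. Here, then, the one-to-one correspondence is necessary even against reinforcement rules with unlimited memory. In Section 6 we find, for slow learning and $\theta\le\frac12$, how many trials must pass before the discrepancy appears.

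The nearest later work known to us is that of Norman [10], who derived the predictions of a linear model in which reinforcement is effective with a constant probability. We know of no earlier identity or impossibility theorem for history-dependent reinforcement. Several of our devices are borrowed. Constructing a hidden process by controlling its conditional distribution is the idea of Markov functions [11]. Tracking a real quantity by all-or-none steps with feedback is the principle of sigma-delta quantization [5]. Randomized versions with prescribed expectations occur in online rounding [9] and apportionment [4], and the averaging argument in Theorem 3.3 is akin to those of [1] and [4]. The additional difficulty here is that the hidden quantity generates the responses, so that each response changes its conditional distribution.

## 2. Response Rules and Interpretations

A trial consists of a response $A_i$ $(1\le i\le r)$, one of finitely many observed outcomes $O_j$, and an unobserved reinforcing event $E_k$ $(0\le k\le r)$, in that order. We take $0<\theta\le1$ and write $\lambda=1-\theta$ throughout. Let $p$ be the vector of response probabilities on a trial, given everything that precedes it, and let $p'$ be the vector on the next trial. The axioms of [6] state that

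$$p'=\lambda p+\theta e_k\quad\text{after }E_k\ (k\ge1),\qquad p'=p\quad\text{after }E_0,\tag{2.1}$$

where $e_k$ is the $k$th unit vector.

A *history* $h$ is a finite sequence of pairs (response, outcome), and a *successor* $h'$ of $h$ is obtained by adding one pair. A *schedule* assigns probabilities to the outcomes as a function of the history and the current response.

**DEFINITION 2.1.** *A response rule $m$ assigns to each history $h$ a probability vector $m(h)$ with positive components. It has rate at most $\eta$ if $m_i(h')\ge(1-\eta)m_i(h)$ for every $i$, every $h$, and every successor $h'$.*

**DEFINITION 2.2.** *A reinforcement rule assigns probabilities to $E_0,\dots,E_r$ as a function of the history, including the current pair, and of the earlier reinforcing events. Let the initial vector in (2.1) be $m(\emptyset)$, where $\emptyset$ is the empty history. The reinforcement rule reproduces $m$ at $h$ if, given $h$, the next response has distribution $m(h)$. It is an exact interpretation of $m$, with parameter $\theta$, if it reproduces $m$ at every history.*

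When the outcomes are summed out, such a model is one of those provided by Theorem 4.2 of [6].

Let $\mu_h$ be the conditional distribution of $p$ given $h$. It has finite support. The probabilities contributed by the schedule cancel in Bayes' formula, so $\mu_h$ is the same under all schedules that permit $h$. Reproducing $m$ at $h$ means that $\mu_h$ has mean $m(h)$. An exact interpretation therefore gives the same distribution of responses and outcomes as $m$ under every schedule.

Suppose that $\mu_h$ has mean $m=m(h)$ and that $A_i$ occurs. Conditioning on this response replaces $\mu_h(p)$ by $\bar\mu(p)=p_i\mu_h(p)/m_i$, whose mean $\bar m$ is given by

$$\bar m_k=m_k+\operatorname{cov}(p_i,p_k)/m_i .\tag{2.2}$$

When $r=2$ we identify vectors with their first components and write $v$ for the variance of $\mu_h$. Then

$$\bar m=m+\frac vm\quad\text{after }A_1,\qquad \bar m=m-\frac v{1-m}\quad\text{after }A_2 .\tag{2.3}$$

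Since $p'\ge\lambda p$ whatever event occurs, every exact interpretation satisfies

$$m(h')\ge\lambda\left(m+\frac vm\right)\quad\text{if the added response is }A_1.\tag{2.4}$$

Large values of $\theta$ can make the problem trivial. If $\theta=1$, we need only reinforce $A_k$ with probability $m_k(h')$. If $r=2$ and all values of $m$ lie in $[\lambda,\theta]$, then $\lambda\bar m\le m(h')\le\lambda\bar m+\theta$, and a mixture of $E_1$ and $E_2$ always yields the required mean. Our concern is with the remaining cases.

## 3. General Theorems

Under constant, noncontingent probabilities of reinforcement, the asymptotic variance of $p$ is of order $\theta$ ([6], equation 8.7). The shift in (2.3) is then as large as a learning step. Our first theorem rests on the fact that reinforcement can hold the variance to order $\theta^2$ while steering the mean.

**THEOREM 3.1.** *Let $r=2$ and $\theta<1$, and put $M(h)=\max\{m_1(h),m_2(h)\}$. Call $h$ regular if, for $i=1,2$ and every successor $h'$,*

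$$m_i(h')\ge\lambda m_i(h)+\frac{\theta^2M(h)^2}{4m_i(h)} .\tag{3.1}$$

*Then there is a reinforcement rule that reproduces $m$ at every history whose proper initial segments are all regular.*

PROOF. Call an interval $[s,t]\subseteq[0,1]$ *narrow* if $s\ge\lambda t$ or $1-t\ge\lambda(1-s)$. Narrowness is preserved by passing to a subinterval and by the reflection $p\mapsto1-p$. It is also preserved by multiplication by $\lambda$, as one sees by writing the second condition in the form $t\le\lambda s+\theta$.

A distribution on $[s,t]$ with mean $m$ has variance $v\le(t-m)(m-s)$. If $s\ge\lambda t$, the inequality of the arithmetic and geometric means gives

$$\lambda v\le(\lambda t-\lambda m)(m-\lambda t)\le\theta^2m^2/4 .\tag{3.2}$$

By reflection, $\lambda v\le\theta^2M^2/4$ on every narrow interval, where $M=\max\{m,1-m\}$.

We construct the rule by induction, so that $\mu_h$ has mean $m(h)$ and is supported in a narrow interval. This holds for the initial point mass. Suppose it holds for a regular $h$, with interval $[s,t]$, and let $m'=m(h')$. By (2.3) and (3.1),

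$$\lambda\bar m\le\lambda m+\frac{\theta^2M^2}{4m}\le m' .$$

The same argument for the other response gives $m'\le\lambda\bar m+\theta$.

Suppose first that $m'\le\bar m$. Choose a threshold $z\in[s,t]$. Let $E_2$ occur when $p>z$ and $E_0$ when $p<z$, and randomize between them when $p=z$. As the $\bar\mu$-mass assigned to $E_2$ increases from 0 to 1, the mean of $p'$ decreases continuously from $\bar m$ to $\lambda\bar m$. Some choice therefore gives the mean $m'$. The values of $p'$ lie between $\min\{s,\lambda z\}$ and $\max\{z,\lambda t\}$, and hence in one of the intervals

$$[s,z],\qquad[s,\lambda t],\qquad[\lambda z,z],\qquad[\lambda z,\lambda t].$$

Each of these is narrow. If $m'>\bar m$, use the reflected rule, which assigns $E_1$ to the lower part of $\bar\mu$ and $E_0$ to the rest.

Since $p$ is determined by the earlier reinforcing events, these assignments form a reinforcement rule. Once a history that is not regular has been reached, the rule may be defined arbitrarily. Q.E.D.

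Relative to the complete past, (2.1) says that no response probability loses more than the fraction $\theta$ of its value in a trial. The next theorem shows that, away from 0 and 1, a very slightly stronger restriction already guarantees an exact interpretation, and it determines how much stronger the restriction must be.

**THEOREM 3.2.** *Let $r=2$, $0<\delta<\frac12$, and $\theta<1$. Every rule of rate at most $\eta$ with values in $[\delta,1-\delta]$ has an exact interpretation with parameter $\theta$ if*

$$\eta\le\theta-\frac{\theta^2}4\left(\frac{1-\delta}{\delta}\right)^2.\tag{3.3}$$

*Conversely, if $\theta\le\min\{\delta^2,\frac12-\delta\}$ and*

$$\eta>\theta-\frac{\theta^2}4\left(\frac{1-\delta-\theta}{\delta+\theta}\right)^2,\tag{3.4}$$

*then some such rule has no exact interpretation with parameter $\theta$. For fixed $\delta$, the two bounds differ by $O(\theta^3)$.*

PROOF. Since $M/m_i\le(1-\delta)/\delta$, condition (3.3) makes every history regular.

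For the converse we may assume $\eta\le\theta$, since the class of rules increases with $\eta$. Put $y=\delta+\theta$ and

$$z=y-\frac{\theta(1-y)}{2\lambda},$$

so that $\delta<z<y\le\frac12$. Let $m$ equal $z$ on the first trial, $y$ on the second, and $(1-\eta)y$ thereafter, regardless of the history. We have $(1-\eta)y\ge\lambda y\ge\delta$. Also $(1-y)/(1-z)=1-\theta/(2-\theta)$, while (3.4) and $\theta\le\delta^2$ give $\eta>3\theta/4\ge\theta/(2-\theta)$. The rule thus belongs to the stated class.

In an exact interpretation, $p$ on the second trial has mean $y$ and takes only the values $\lambda z$, $z$, and $\lambda z+\theta$. Hence $(p-z)(p-\lambda z-\theta)\ge0$, and taking expectations gives

$$v\ge(y-z)(\lambda z+\theta-y)=\frac{\theta^2(1-y)^2}{4\lambda}.$$

Now (2.4) yields $\theta-\eta\ge\theta^2(1-y)^2/(4y^2)$, contrary to (3.4). Q.E.D.

No linearity is assumed of the rule $m$. For example, Luce's beta model [8], in which each event multiplies the odds by a constant, has rate at most $\eta$ when all the constants lie between $1-\eta$ and $1/(1-\eta)$. Under (3.3), Theorem 3.1 reproduces it exactly for as long as its probabilities remain in $[\delta,1-\delta]$.

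With more than two responses there is no natural order in which to assign reinforcements, but a minimum principle serves the same purpose.

**THEOREM 3.3.** *Let $r\ge2$. If $m$ has rate at most $\eta$, all its components are at least $\delta$, and*

$$\eta\le\theta-\frac{(r-1)^2\theta^2}{4\delta^2},$$

*then $m$ has an exact interpretation with parameter $\theta$ in which $E_0$ never occurs.*

PROOF. Put $F(s)=s(r-s)$. For a vector $d$ and a set $T$ of responses, write $d(T)=\sum_{k\in T}d_k$. Our inductive hypothesis is that $\mu_h$ has mean $m(h)$ and that the difference $d$ of any two points in its support satisfies

$$d(T)\le\theta F(|T|)\quad\text{for every }T.\tag{3.5}$$

Each coordinate then ranges over an interval of length at most $(r-1)\theta$, so the covariances in (2.2) are at most $(r-1)^2\theta^2/4$. Consequently

$$\lambda\bar m_k\le\lambda m_k+(\theta-\eta)\delta\le(1-\eta)m_k\le m_k(h'),$$

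and $c=(m(h')-\lambda\bar m)/\theta$ is a probability vector.

Among the joint distributions of $(p,k)$ with marginals $\bar\mu$ and $c$, choose one that minimizes the expectation of $p_k$. Let $E_k$ occur with the resulting conditional probability given $p$. The new mean is $m(h')$.

Suppose that $(p,k)$ and $(q,l)$ both have positive probability, and put $d=p-q$. Then $d_k\le d_l$, since otherwise transferring a little mass to $(p,l)$ and $(q,k)$ would lower the expectation. The new difference is $d'=\lambda d+\theta(e_k-e_l)$. This plainly satisfies (3.5) unless $k\in T$ and $l\notin T$. In that case, with $s=|T|$,

$$2d(T)\le d(T\setminus\{k\})+d(T\cup\{l\})\le\theta[F(s-1)+F(s+1)]=2\theta[F(s)-1].$$

Since $F(s)\ge1$, we obtain $d'(T)\le\lambda\theta[F(s)-1]+\theta\le\theta F(s)$. Q.E.D.

## 4. The Case of Interior Limit Points

We return to two responses for the rest of the paper. In the interpretation proposed in [6], an observed pair $e$ produces $E_0,E_1,E_2$ with constant probabilities $c_{e0},c_{e1},c_{e2}$. The corresponding Bush–Mosteller operator is

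$$Q_em=(1-\theta+\theta c_{e0})m+\theta c_{e1}.\tag{4.1}$$

The two models differ because the constant reinforcement rule applies $Q_e$ to $\bar m$ rather than to $m$. We now remove this difference without changing $\theta$.

**THEOREM 4.1.** *Suppose that $c_{e1},c_{e2}\ge\gamma>0$ for every $e$, that $\gamma\le m(\emptyset)\le1-\gamma$, and that $\theta\le\gamma^2$. Then the rule defined by (4.1) has an exact interpretation with parameter $\theta$. Given any history ending in $e$, the probability of $E_0$ on its last trial is $c_{e0}$, and those of $E_1$ and $E_2$ differ from $c_{e1}$ and $c_{e2}$ by at most $\theta/\gamma$.*

PROOF. The number $Q_em$ lies between $m$ and the limit point $c_{e1}/(c_{e1}+c_{e2})$, so all values of $m$ lie in $[\gamma,1-\gamma]$. Assume inductively that $\mu_h$ has mean $m$ and a support of diameter at most $\theta$.

For $0\le x\le1-c_{e0}$, assign $E_1$ to the lowest mass $x$ of $\bar\mu$, $E_0$ to the next mass $c_{e0}$, and $E_2$ to the rest, splitting atoms when necessary. The three events add $\theta(1-p)$, $0$, and $-\theta p$ to $p$.

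Take two points $p\le q$ with their assigned events, labelled so that the event of $p$ does not come later in the order $E_1,E_0,E_2$. The increment of $p$ minus that of $q$ lies between $0$ and $\theta+\theta(q-p)$. Hence

$$-\theta\le\lambda(q-p)-\theta\le q'-p'\le q-p\le\theta,$$

and the bound on the diameter is preserved.

The new mean is a continuous function of $x$. It exceeds $Q_em$ by

$$\theta(x-c_{e1})+(\bar m-m)-\theta\,\mathbf E[(p-m)I],$$

where $I$ is the indicator that $E_0$ does not occur. We have $|\bar m-m|\le\theta^2/(4\gamma)$ and $|p-m|\le\theta$. As $\gamma\le\frac12$, the last two terms together are at most $\theta^2/\gamma$ in absolute value. The expression therefore vanishes for some $x$ between $c_{e1}-\theta/\gamma$ and $c_{e1}+\theta/\gamma$. All these values of $x$ are admissible, because $\theta/\gamma\le\gamma$. Q.E.D.

Under these hypotheses no experiment, however long, can separate graded reinforcement from all-or-none reinforcement by responses and outcomes alone. The correction is small only conditionally on the observations; the rule depends strongly on the unobserved $p$. A test of all-or-none reinforcement in this case must rest on some further assumption, such as constancy of the probabilities.

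## 5. The Case of Complete Learning

When a limit point is 0, the subject can be brought arbitrarily close to it, rewarded once, and then extinguished. We shall show that this experiment exposes the size of a reinforcement.

The idea is as follows. After a long run of $A_2$ responses, little conditional probability remains on paths along which $A_1$ was ever reinforced. The mean must be carried by these few paths. For large $\theta$ their values of $p$ are widely spaced, and at some trial the variance becomes too large for (2.4).

**THEOREM 5.1.** *Let $\theta<1$, $0<\alpha<1$, and $0<a\le1-\alpha$. Consider a linear model on trials $n=0,1,\dots$, with arbitrary reinforcement, whose initial probability $p_0$ is a random variable with values in $\{0,\theta\}$. Suppose that the responses are independent and that $A_1$ has probability $m_n=a\alpha^n$ on trial $n$. Then $a=\theta=1-\alpha$.*

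PROOF. Put $\eta=1-\alpha$. Let $Z_n$ be the event that all responses before trial $n$ are $A_2$, and define

$$P_n=P(Z_n)=\prod_{j<n}(1-m_j),\qquad\kappa_n=P_n^{-1}-1 .$$

(i) Given $Z_n$, the mean of $p_n$ is $m_n$. Given also $A_1$ on trial $n$, the mean of $p_{n+1}$ is $\alpha m_n$. As in (2.4), it follows that

$$\lambda\,\mathbf E(p_n^2\mid Z_n)\le\alpha m_n^2 .\tag{5.1}$$

Since $\mathbf Ep_0^2=\theta a\ge a^2$, we obtain $\lambda\le\alpha$ and $\lambda\theta\le a\alpha$. If $\lambda=\alpha$, these relations give $\theta\le a\le\eta=\theta$, as required.

Suppose henceforth that $\lambda<\alpha$, so that $\theta>\eta$. From $\lambda(1-\lambda)\le\alpha(1-\alpha)$ we get $\lambda\le1-\alpha$. Therefore $\lambda<\frac12$. We shall derive a contradiction.

(ii) Every $p_j$ is less than 1, so we may define

$$W_n=\prod_{j<n}(1-p_j)^{-1}-1 .$$

Given the complete past, the indicator of $A_2$ on trial $j$, divided by $1-p_j$, has expectation 1. Thus $\mathbf E[(1+W_n)\mathbf 1_{Z_n}]=1$, that is, $\mathbf E(W_n\mid Z_n)=\kappa_n$.

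We claim that on every path

$$\theta p_n-p_n^2\le\lambda^2\theta^2W_n .\tag{5.2}$$

Only the case $0<p_n<\theta$ needs attention. Count the occurrences of $E_1$ before trial $n$, treating $p_0=\theta$ as one such occurrence. There is at least one, and each produces a value $p_j\ge\theta$ on a different trial $j<n$.

If there is exactly one, then $W_n\ge\theta/\lambda$ and $p_n=\theta\lambda^s$ with $s\ge1$. Since $\lambda<\frac12$, the left side of (5.2) is $\theta^2\lambda^s(1-\lambda^s)\le\lambda\theta^3$, which suffices. If there are two or more, then $W_n\ge\lambda^{-2}-1$. The right side is then at least $\theta^2(1-\lambda^2)$, while the left is at most $\theta^2/4$. This proves the claim.

Now put

$$u_n=\frac{\alpha m_n}{\lambda\theta}=\frac{a\alpha^{n+1}}{\lambda\theta},\qquad f(u)=u^2(1-u).$$

Then $u_0\ge1$ and $u_{n+1}=\alpha u_n$. Taking the expectation of (5.2) given $Z_n$ and using (5.1), we find $u_n(1-u_n)\le\alpha\lambda\kappa_n$. Multiplication by $u_n$ gives

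$$f(u_n)\le\frac{a\alpha^{n+2}\kappa_n}{\theta}.\tag{5.3}$$

(iii) The function $f$ increases on $[0,\frac23]$ to the value $\frac4{27}$ and decreases thereafter. Since $\kappa_1=a/(1-a)\le\eta/\alpha$, inequality (5.3) gives

$$f(u_1)\le\frac{\eta^2\alpha^2}{\theta}<\min\left\{f(\alpha),\frac18\right\}.$$

Here we have used $\theta>\eta$, $\theta>\frac12$, and $\eta\alpha\le\frac14$. Because $u_1\ge\alpha$, the first bound forces $u_1>\frac23$. Because $f(\frac45)>\frac18$, the second then forces $u_1>\frac45$. Hence

$$\lambda\theta=\frac{a\alpha^2}{u_1}<\frac4{27}\cdot\frac54<\frac3{16}.$$

With $\lambda<\frac12$, this implies $\theta>\frac34$.

(iv) We next bound $\kappa_n$. We have $\kappa_n=\sum_{j<n}a\alpha^j/P_{j+1}$, and the numbers $1/P_{j+1}$ increase with $j$. Therefore $\kappa_n\le(1-\alpha^n)\kappa_\infty$, where $\kappa_\infty=\lim\kappa_n$.

By $a\le\eta$ and Euler's product expansion ([2], Chapter 2),

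$$\alpha(1+\kappa_\infty)\le\prod_{j\ge1}\frac1{1-\eta\alpha^j}=\sum_{s\ge0}\frac{(\eta\alpha)^s}{(1-\alpha)(1-\alpha^2)\cdots(1-\alpha^s)} .$$

The first two terms of the series are $1$ and $\alpha$. Each later term is at most $\alpha/(1+\alpha)$ times its predecessor, so the sum is at most $1+\alpha+\alpha^2$. It follows that

$$\eta\alpha\kappa_\infty\le(1-\alpha)(1+\alpha^2)\le1-\tfrac34\alpha .$$

Writing $x=\alpha^n$ and using $\theta>\frac34$, we obtain from (5.3)

$$f(u_n)\le\tfrac13\,\alpha(4-3\alpha)\,x(1-x).\tag{5.4}$$

(v) Let $n$ be the first index with $u_n\le\frac34$. By (iii), $n\ge2$. Also $u_n>\frac34\alpha$, so

$$f(u_n)\ge\min\{f(\tfrac34),f(\tfrac34\alpha)\}=\tfrac9{64}\min\{1,\ \alpha^2(4-3\alpha)\}.\tag{5.5}$$

The right side of (5.4) is at most $\frac19$, since $\alpha(4-3\alpha)\le\frac43$ and $x(1-x)\le\frac14$. It is also at most $\frac2{15}\alpha^2(4-3\alpha)$, since $\sqrt x\le\alpha$ and $\sqrt x\,(1-x)\le2/(3\sqrt3)<\frac25$. Both $\frac19$ and $\frac2{15}$ are less than $\frac9{64}$, contradicting (5.5). Q.E.D.

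The hypothesis $a\le1-\alpha$ is nearly the weakest possible. Take $a=\theta\le\frac12$ and $\alpha=(1-\theta/2)^2$, so that $a$ exceeds $1-\alpha$ by only $\theta^2/4$. The downward steps in the proof of Theorem 3.1 preserve the condition $s\ge\lambda t$, and hence (3.2). For $m\le\theta$ this gives

$$\lambda\bar m\le\alpha m\le(1-\theta/4)m\le\bar m .$$

Those steps therefore produce independent responses with probabilities $a\alpha^n$, although $\theta\ne1-\alpha$.

When both 0 and 1 are limit points, the hypothesis of Theorem 5.1 is automatically satisfied at one of them.

**THEOREM 5.2.** *Suppose that, among the outcomes of a response rule $m$, there are two which act, after either response, by*

$$O_1:\ m\mapsto m+\eta_1(1-m),\qquad O_2:\ m\mapsto(1-\eta_2)m,\tag{5.6}$$

*where $0<\eta_1,\eta_2<1$. If $m$ has an exact interpretation with $\theta<1$, then $\eta_1=\eta_2=\theta$, and every reinforcing event is determined, with probability 1, by the history. In particular, $O_1$ always produces $E_1$ and $O_2$ always produces $E_2$.*

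PROOF. By symmetry we may assume $\eta_1\le\eta_2$. Let $h_N$ consist of $N$ pairs $(A_2,O_2)$, so that $\varepsilon_N=m(h_N)\to0$. After $h_N$, prescribe the outcomes $O_1,O_2,O_2,\dots$. Let $P^{(N)}$ be the conditional distribution of the subsequent responses and reinforcing events. By a diagonal argument, the probabilities of all cylinder sets converge along a subsequence, and their limits define a probability measure $P^*$.

For a finite continuation $w$, let $\varphi(w)$ be the result of applying (2.1) along $w$ from the initial value 0. Starting instead from $p$ changes this result by at most $p$. Since $\mu_{h_N}$ has mean $\varepsilon_N$,

$$\left|P^{(N)}(w\text{ followed by }A_1)-\varphi(w)P^{(N)}(w)\right|\le\varepsilon_N .$$

Thus $P^*$ is a linear model with parameter $\theta$ and initial probability 0.

The responses are independent under each $P^{(N)}$, because the outcomes are prescribed and (5.6) does not involve the response. They are therefore independent under $P^*$, with probabilities

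$$0,\quad\eta_1,\quad\eta_1(1-\eta_2),\quad\eta_1(1-\eta_2)^2,\ \dots$$

After the first trial, $p$ is 0 or $\theta$. Theorem 5.1, applied from the second trial with $a=\eta_1$ and $\alpha=1-\eta_2$, gives $\eta_1=\eta_2=\theta$.

Finally, apply (2.4) to any history $h$ followed by $(A_1,O_2)$. We get $\lambda m\ge\lambda(m+v/m)$, so $v=0$. Hence $p=m(h)$ with probability 1 at every history. The three values $m$, $\lambda m+\theta$, and $\lambda m$ are distinct, so each transition of $m$ determines the reinforcing event. Q.E.D.

Conversely, if $O_1$ and $O_2$ are the only outcomes and $\eta_1=\eta_2=\theta$, the one-to-one correspondence is an exact interpretation. Among the rules (5.6), then, the equal-rate rules are precisely those that admit an exact interpretation with $\theta<1$.

## 6. Applications to the Length of Experiments

Theorem 5.2 says that unequal rates can be detected, but not how soon. Throughout this section we take the two outcomes (5.6), with

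$$m(\emptyset)=\tfrac12,\qquad\eta_1=b\eta,\qquad\eta_2=\eta,$$

where $0<b<1$ is fixed and $\eta\to0$. We first allow the experimenter any schedule.

**THEOREM 6.1.** *Let $N(\eta)$ be the greatest $N$ for which some $\theta\le\frac12$ and some reinforcement rule reproduce $m$ at all histories of length less than $N$. Then*

$$N(\eta)=\frac{\log(1/\eta)}{2\eta}+O\!\left(\frac1\eta\right),$$

*where the implied constant depends only on $b$.*

PROOF. With $\theta=2\eta$, every history satisfying $\sqrt\eta\le m(h)\le1-\sqrt\eta$ is regular. After $n$ trials both response probabilities are at least $(1-\eta)^n/2$. The lower bound follows from Theorem 3.1.

For the upper bound, let $\theta\le\frac12$ be arbitrary, and suppose that $m$ is reproduced at all histories of length at most $n+2$. Let $h$ consist of $n$ pairs $(A_2,O_2)$, and let $h'$ be $h$ followed by $(A_2,O_1)$. Denote the corresponding means by $m\le m'$ and the variances by $v,v'$. Applying (2.4) to the continuations of $h$ and $h'$ by $(A_1,O_2)$, we find

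$$\theta\ge\eta,\qquad v\le2\theta m^2,\qquad v'\le2\theta m'^2 .\tag{6.1}$$

Now condition on $h'$, and let $p,p'$ be the hidden probabilities before and after its last trial. The increment $D=p'-p$ equals $\theta(1-p)$, $0$, or $-\theta p$, so

$$D\,[\theta(1-p)-D]\le0 .$$

Put

$$U=p'-m',\quad V=p-m,\quad d=b\eta(1-m),\quad g=(\theta-b\eta)(1-m).$$

The last inequality becomes $(d+U-V)(g-U+\lambda V)\le0$. We have $\mathbf EU=0$, $\mathbf EU^2=v'$, and $\mathbf EV=-v/(1-m)$. Since $m\le\frac12$, we also have $\mathbf EV^2\le v/(1-m)\le2v$. Taking expectations gives

$$dg\le\frac{(\lambda d-g)v}{1-m}+\mathbf E[(U-V)(U-\lambda V)]\le v+2v'+4v .$$

By (6.1), the right side is at most $14\theta m'^2$, and the left is at least $b(1-b)\eta\theta/4$. Hence

$$m'^2\ge b(1-b)\eta/56 .$$

But $m'\le\frac12e^{-\eta n}+\eta$. For small $\eta$ the two inequalities are incompatible as soon as $\frac12e^{-\eta n}\le\frac18\sqrt{b(1-b)\eta}$. This gives the upper bound. Q.E.D.

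The history used in this proof contains a long run of one outcome. Under the usual random schedules such histories are extremely rare, and many more trials are required.

**THEOREM 6.2.** *Let the outcomes be noncontingent and independent, with $O_1$ having fixed probability $\pi\in(0,1)$, and put $\pi_0=\min\{\pi,1-\pi\}$. For all sufficiently small $\eta$ there is a linear model with $\theta=2\eta$ such that, for every $N$, its distribution of the first $N$ responses and outcomes differs from that of $m$ in total variation by at most*

$$N\,\eta^{\pi_0^2/(9\eta)} .$$

PROOF. Use the reinforcement rule of Theorem 3.1. The two distributions agree until $m$ first leaves $[\sqrt\eta,1-\sqrt\eta]$, so it suffices to bound the probability of such an exit.

Let $L=\lfloor\log(1/\eta)/(4\eta)\rfloor$. For small $\eta$ we have $(1-\eta)^L/2>\sqrt\eta$, and no exit is possible in the first $L$ trials. At any later time, suppose that each outcome has occurred at least $K=\pi_0L/2$ times in the last $L$ trials. Induction over these trials in (5.6) shows that both response probabilities are at least

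$$(1-\eta)^L\,[1-(1-b\eta)^K].$$

Since $\eta K\to\infty$, this exceeds $\sqrt\eta$ for small $\eta$.

By Hoeffding's inequality [7], the number of successes in $L$ independent trials falls below its mean by $\varepsilon L$ or more with probability at most $e^{-2\varepsilon^2L}$. Our supposition therefore fails, at a given time, with probability at most $2e^{-\pi_0^2L/2}$. For small $\eta$ this is at most $\eta^{\pi_0^2/(9\eta)}$. Summing over the $N$ trials completes the proof. Q.E.D.

For independent subjects these bounds add, so $N$ may be read as the total number of trials in the study. Thus, although Theorem 5.2 rules out an exact interpretation, a random schedule needs more than exponentially many trials in $1/\eta$ to reveal the fact. An experiment meant to test all-or-none reinforcement without auxiliary assumptions should instead drive a response nearly to extinction and examine the sequential dependencies that follow a single reward.
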